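# Sharp thresholds for checkerboard patterns in pure noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A biclustering is consistent if every feature has its largest average on its own cluster of samples, and vice versa. We ask how many features of pure noise it takes for *every* labeling of $n$ samples to extend to a consistent biclustering. For two clusters of equal size and i.i.d. atomless entries with a finite sixth moment, there is a sharp threshold at $c_*n^2$ features. The constant $c_*\approx1.75$ is the squared ground state energy of a spin glass, which we compute exactly. For Gaussian entries and two clusters of size at least $s=o(n)$, the threshold is $\pi(1+1/s)\,n^2\log(n/s)$. For Gaussian entries and a fixed number $r\ge3$ of clusters, we locate the transition within a factor of four.

*Keywords: consistent biclustering, null model, sharp threshold, spin glass*

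## 1 Introduction

Consider a data matrix $A=(a_{ij})$ whose $m$ rows are features and whose $n$ columns are samples. A *labeling* is a partition $\mathcal S=(\mathcal S_1,\dots,\mathcal S_r)$ of the samples into nonempty clusters. Given a labeling, assign each feature to the cluster on which its average is largest. Then assign each sample to the feature cluster on which its average is largest. If this returns $\mathcal S$, the two partitions form a *consistent biclustering* in the sense of Busygin, Prokopyev and Pardalos [4].

Trapp, Prokopyev and Busygin [16] built an unsupervised method on this criterion. They search for consistent biclusterings by fractional 0–1 programming and by alternating the two assignments. Their experiments include microarray data with 7070 features and 11 to 28 samples.

Such a search is informative only if some labelings fail the test. However, each sample has a small influence on the assignment of every feature, and on average this influence favors the sample's current cluster. The resulting bias grows like $m$, whereas fluctuations grow like $\sqrt m$. We therefore ask: *how many features of pure noise make all labelings consistent at once?* Our answers, for $n\to\infty$, are as follows.

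- For two clusters of equal size, the threshold is $c_*n^2$, with $c_*\approx1.75$ given by an explicit equation. This holds for all i.i.d. atomless entries with a finite sixth moment (Theorem 2).
- For Gaussian entries and two clusters of size at least $s=o(n)$, the threshold is $\pi(1+1/s)\,n^2\log(n/s)$. In particular, the threshold for all labelings with two clusters is $2\pi n^2\log n$ (Theorem 3).
- For Gaussian entries and fixed $r\ge3$, the transition for all labelings lies between $2^{r-2}\pi n^2\log n$ and $2^r\pi n^2\log n$ (Theorem 4).

Section 2 reviews earlier work. Section 3 fixes notation and gives a Gaussian comparison lemma. Section 4 solves the spin glass behind $c_*$. Sections 5 and 6 treat equal and unequal clusters, and Section 7 draws consequences for the methods of [16].

## 2 Related Work

Consistency implies that the clusters are separated by convex cones [4]. Feature selection under this criterion is NP-hard [10], as is finding a largest conditionally biclustering-admitting submatrix [16]. We know of no earlier analysis of the criterion on random data.

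The closest results concern Lloyd's $k$-means algorithm. Silva-Sánchez and Lederman [15] and Lederman et al. [11] showed that, for very noisy Gaussian mixtures, essentially all partitions are fixed points. The sufficient dimension in [11] is of order $n^3$ and comes from a union bound. We study a different criterion and prove matching upper and lower bounds for two clusters. For equal clusters, the union bound gives the wrong constant.

For two equal clusters, the alternating assignment is close to Kosko's bidirectional associative memory [8]. It is also close to the correlation estimator of one-bit compressed sensing, for which Plan and Vershynin [14] give uniform error bounds up to unspecified constants.

The spin glass of Section 4 is the Gaussian counterpart of the binary perceptron with very many random patterns. The idea of finding its ground state at the temperature where the replica symmetric entropy vanishes comes from the nonrigorous perceptron analysis of Krauth and Mézard [9]; see also [1]. A variational formula for the perceptron at fixed density and temperature appears in [12]. We prove the zero-entropy formula for the Gaussian model, using the Parisi formula [13], its control representation [2], and the first-order optimality test for Parisi measures (see [6]). Regular mixed $p$-spin models have infinitely many levels of symmetry breaking at zero temperature [3]. Ours falls outside that theorem because its covariance has infinite slope at $1$.

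## 3 Consistent Labelings

Let $c_{ik}$ be the average of row $i$ over $\mathcal S_k$. Let $\mathcal F_k$ be the set of rows $i$ for which $c_{ik}$ is the largest of $c_{i1},\dots,c_{ir}$. Ties have probability zero in our models. Let $d_{jk}$ be the average of column $j$ over $\mathcal F_k$.

**Definition 1** *A labeling is consistent if every $\mathcal F_k$ is nonempty and $d_{jk}>d_{j\ell}$ whenever $j\in\mathcal S_k$ and $\ell\ne k$.*

This says exactly that the labeling extends to a consistent biclustering. The property is unchanged by an increasing affine transformation of all entries, so we take them to have mean $0$ and variance $1$.

**Definition 2** *A property has threshold $m_*(n)$ if, whenever $n\to\infty$ and $m/m_*\to\alpha\in(0,\infty]$, its probability tends to $1$ for $\alpha>1$ and to $0$ for $\alpha<1$.*

Throughout, $g$ is a standard normal variable, $\phi_v$ is the $N(0,v)$ density, and "w.h.p." means with probability tending to one. Positive constants $c,C$ may depend on $r$.

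The next lemma uses the smooth-maximum interpolation of [5].

**Lemma 1** *Let $X_1,\dots,X_m$ be i.i.d. centered vectors in $\mathbb R^I$, and let $G$ be a centered Gaussian vector in $\mathbb R^I$ with bounded variances. Suppose that $L=\log|I|\to\infty$, that the covariances of $X_1$ and $G$ differ by $o(1)$ uniformly over entries, and that $\sqrt{L/m}\;\mathbb E\|X_1\|_\infty^3\to0$. Then $X=m^{-1/2}\sum_iX_i$ satisfies*
$$\max_aX_a=\mathbb E\max_aG_a+o_P(\sqrt L).$$

**Proof.** Fix $\epsilon>0$. Put $\beta=2\sqrt L/\epsilon$ and $F(x)=\beta^{-1}\log\sum_ae^{\beta x_a}$, so that $0\le F(x)-\max_a x_a\le\epsilon\sqrt L/2$. Let
$$f(x)=\psi\big((F(x)-\mathbb E\max G)/\sqrt L\big),$$
where $\psi:\mathbb R\to[0,1]$ is smooth, vanishes on $[-\epsilon,\epsilon]$, and equals $1$ outside $[-2\epsilon,2\epsilon]$. The absolute values of the second derivatives of $f$ sum to $O(1)$. Those of the third derivatives sum to $O(\sqrt L)$.

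Let $Z_t=\sqrt t\,X+\sqrt{1-t}\,G$, with $G$ independent of $X$, and differentiate $\mathbb Ef(Z_t)$. Integrate the $G$ term by parts. In the $X_i$ term, expand $\nabla f$ around $Z_t-\sqrt{t/m}\,X_i$, which is independent of $X_i$, and then move the Hessian back to $Z_t$. This gives
$$\frac d{dt}\mathbb Ef(Z_t)=\frac12\mathbb E\big\langle\operatorname{Cov}X_1-\operatorname{Cov}G,\nabla^2f(Z_t)\big\rangle+O\big(\sqrt{L/m}\;\mathbb E\|X_1\|_\infty^3\big)=o(1).$$
Gaussian concentration gives $\mathbb Ef(G)\to0$. Hence $\mathbb Ef(X)\to0$. ■

## 4 The Arcsine Spin Glass

For $h>0$, define $\theta\in(0,\pi/2)$ by $\cos\theta=\mathbb E\tanh^2(hg)$, and consider the equation
$$2\,\mathbb E\log(2\cosh hg)=h^2(1-\cos\theta+\theta\sin\theta).\tag{1}$$
The left side is larger near $h=0$. As $h\to\infty$ we have $1-\cos\theta\sim\sqrt{2/\pi}/h$, so the two sides are asymptotic to $2\sqrt{2/\pi}\,h$ and $3\sqrt{2/\pi}\,h$. Thus a root exists. Fix one and set
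$$c_*=h^2\theta^2\sin\theta .$$
Theorem 1 shows that $c_*$ does not depend on the choice of root. Quadrature gives $h\approx1.381$ and $c_*\approx1.752$. No proof uses these numerical values.

Let $H$ be the centered Gaussian process on $\{\pm1\}^n$ with
$$\mathbb EH(\sigma)H(\sigma')=n\arcsin(\sigma\cdot\sigma'/n).$$
It exists because $\arcsin$ has nonnegative Taylor coefficients.

**Theorem 1** $\;n^{-1}\mathbb E\max_\sigma H(\sigma)\to\sqrt{c_*}$.

### 4.1 A Single-Crossing Property

Put $q=\cos\theta$, $b^2=h^2\sin\theta$ and $\xi(t)=b^2\arcsin t$. Then $\sqrt{c_*}=b\theta$ and
$$\xi'(q)=h^2,\qquad\int_q^1(1-t)\xi''(t)\,dt=b^2\theta-(1-q)h^2.\tag{2}$$
Let $W$ be a Brownian motion, and let
$$dX_z=\mathbf 1\{z\ge h^2\}\tanh X_z\,dz+dW_z,\qquad X_0=0.$$
Write $y=\operatorname{sech}^2$. For $z\ge h^2$, the generator $\mathcal Lf=f''/2+f'\tanh$ satisfies $\mathcal L\tanh=0$ and $\mathcal Ly=-y^2$. For such $z$, define
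$$M(z)=\mathbb Ey(X_z),\qquad\kappa(z)=-\frac{M'(z)}{M(z)}=\frac{\mathbb Ey(X_z)^2}{\mathbb Ey(X_z)}.$$

**Lemma 2** *For $z\ge h^2$,*
$$\frac12\le\kappa\le\frac23+\frac1{6z},\qquad-\kappa'\le5\Big(\kappa-\frac12\Big)^2.$$

**Proof.** Put $\tau=z-h^2$. By Girsanov's theorem, $X_z$ has density
$$p(x)=e^{-\tau/2}\cosh x\;\big((\phi_{h^2}\operatorname{sech})*\phi_\tau\big)(x).$$
The Fourier transform of $\operatorname{sech}$ is $\pi\operatorname{sech}(\pi\omega/2)$. Parseval's identity therefore gives
$$M(z)=\int e^{-\tau(1+\omega^2)/2}\nu(\omega)\,d\omega,$$
where $\nu$ is proportional to the product of $\operatorname{sech}(\pi\omega/2)$ and its convolution with $e^{-h^2\omega^2/2}$. Thus $\nu$ is positive, even and log-concave.

Let $\langle\cdot\rangle$ denote the average under the density proportional to $e^{-\tau\omega^2/2}\nu(\omega)$. Then
$$\kappa=\frac{1+\langle\omega^2\rangle}2,\qquad-\kappa'=\frac{\langle\omega^4\rangle-\langle\omega^2\rangle^2}4.$$
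Every even log-concave density satisfies $\langle\omega^4\rangle\le6\langle\omega^2\rangle^2$ [7]. This proves the lower bound on $\kappa$ and the bound on $-\kappa'$.

For the upper bound, put $x'=h^2x/z$ and $v=\sqrt{h^2\tau/z}\,g$. Gaussian conditioning, followed by symmetrization in $v$, gives
$$\frac{e^{\tau/2}p(x)}{\phi_z(x)}=\cosh x\;\mathbb E\operatorname{sech}(x'+v)=\frac{\cosh x}{\cosh x'}\;\mathbb E\,\frac{\cosh v\,\cosh^2x'}{\cosh^2x'+\sinh^2v}.$$
This is nondecreasing in $|x|$, while $y$ is decreasing in $|x|$. Chebyshev's association inequality under the weight $y\phi_z$ gives $\kappa\le\int y^2\phi_z/\int y\phi_z$. Finally, $y''=4y-6y^2$, so
$$\int(6y^2-4y)\phi_z=-\int y\,\phi_z''\le\frac1z\int y\,\phi_z.\qquad\blacksquare$$

Let $u_z$ be the bounded martingale that equals $\tanh X_z$ for $z\ge h^2$. For $t,x\in[0,1)$, put
$$\Gamma(t)=\mathbb Eu_{\xi'(t)}^2,\qquad D(x)=\int_x^q(\Gamma(t)-t)\,\xi''(t)\,dt .$$

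**Lemma 3** *$D(x)\ge0$ for all $x\in[0,1)$.*

**Proof.** For $t\ge q$, change variables to $z=\xi'(t)$. Then $t=\sqrt{1-b^4/z^2}$ and $1-\Gamma(t)=M(z)$. With $N(z)=1-t$,
$$D(x)=\int_{h^2}^{\xi'(x)}(M-N)\,dz\quad(x\ge q),\qquad M(h^2)=N(h^2)=1-q.$$

*The total integral vanishes.* The function $\eta(x)=\log(2\cosh x)-x\tanh x$ satisfies $\mathcal L\eta=-y/2$ and $0\le\eta\le C\operatorname{sech}$. Since $M(z)\to0$, we have $\mathbb E\eta(X_z)\to0$. Hence
$$\int_{h^2}^\infty M\,dz=2\,\mathbb E\eta(hg)=2\,\mathbb E\log(2\cosh hg)-2h^2(1-q).$$
By (1) and (2), this equals $\int_{h^2}^\infty N\,dz$.

*The integrand changes sign once.* Put $\rho=-N'/N$. Direct differentiation gives
$$\rho=\frac{1+t}{tz},\qquad-\rho'=\rho^2\,\frac{1-t+t^2}{t(1+t)}\ge\frac{\rho^2}2,$$
where the inequality is equivalent to $(1-t)(2-t)\ge0$.

Suppose that $\rho=\kappa$ at some point. Then $z\kappa=(1+t)/t>2$. Lemma 2 forces $z>11/4$, and hence $\kappa<8/11$. Thus $0\le\kappa-\frac12<\frac5{16}\kappa$, and
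$$-\kappa'\le\frac{125}{256}\kappa^2<\frac{\rho^2}2\le-\rho'.$$
So $\rho-\kappa=(\log(M/N))'$ has negative derivative at each of its zeros. It therefore has at most one zero, and it is negative for large $z$.

If $\rho(h^2)\le\kappa(h^2)$, then $M<N$ on $(h^2,\infty)$, which contradicts the vanishing integral. Therefore $\rho(h^2)>\kappa(h^2)$, and $M-N$ is first positive and then negative. Its total integral is zero, so $D(x)\ge0$ for $x\ge q$.

*The range $x<q$.* Let $\alpha_k$ be the normalized Hermite coefficients of $\tanh(hg)$. For $t\le q$,
$$\Gamma(t)=\sum_k\alpha_k^2\big(\xi'(t)/h^2\big)^k .$$
This function is convex, $\Gamma(q)=q$, and
$$\Gamma'(q-)=\xi''(q)\,\mathbb Ey(hg)^2=\kappa(h^2)/\rho(h^2)<1.$$
Hence $\Gamma(t)\ge t$ on $[0,q]$. ■

### 4.2 Proof of Theorem 1

We use the Parisi formula [13] in the form supplied by [2, Theorem 3]. Let $\chi$ be a polynomial with nonnegative coefficients and $\chi(0)=0$, and let $H_\chi$ have covariance $n\chi(\sigma\cdot\sigma'/n)$. Then
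$$\lim_n\frac1n\mathbb E\log\sum_\sigma e^{H_\chi(\sigma)}=\inf_\zeta\mathcal P_\chi(\zeta),$$
where $\zeta$ ranges over distribution functions on $[0,1]$ and
$$\mathcal P_\chi(\zeta)=\sup_v\mathbb E\left[\log2\cosh\Big(W_{\chi'(1)}+\int_0^1\zeta v\chi''dt\Big)-\frac12\int_0^1\zeta\,(v^2+t)\chi''dt\right].$$
The supremum is over processes $|v_t|\le1$ that are progressively measurable for the filtration of $W$ at time $\chi'(t)$. The linear term of $\chi$ acts as the Gaussian external field $W_{\chi'(0)}$.

For $\zeta_q=\mathbf 1_{[q,1]}$, the value is
$$R(\chi)=\mathbb E\log2\cosh\big(\sqrt{\chi'(q)}\,g\big)+\frac12\int_q^1(1-t)\chi''dt .$$
It is attained by $v_t=u_{\chi'(t)}$, where $X$ and $u$ are constructed with $\chi'(q)$ in place of $h^2$. Define $\Gamma_\chi$ and $D_\chi$ accordingly.

Use this same control for an arbitrary $\zeta$. The convexity of $\log\cosh$ and the martingale identity $\mathbb E[v_t\tanh X_{\chi'(1)}]=\Gamma_\chi(t)$ give
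$$\mathcal P_\chi(\zeta)\ge R(\chi)+\frac12\int_0^1(\zeta-\zeta_q)(\Gamma_\chi-t)\chi''dt=R(\chi)+\frac12\int D_\chi\,d\zeta.\tag{3}$$

Now let $\chi$ run through the Taylor polynomials of $\xi$. By bounded convergence, $D_\chi\to D$ uniformly on each interval $[0,1-\delta]$. For $x>1-\delta$, the bounds $\Gamma_\chi\le1$ and $\chi''\le\xi''$ give
$$D_\chi(x)\ge D_\chi(1-\delta)-\int_{1-\delta}^1(1-t)\xi''dt .$$
The last integral tends to zero with $\delta$. Lemma 3 therefore gives $\liminf_\chi\min D_\chi\ge0$.

Put $f_n(\lambda)=n^{-1}\mathbb E\log\sum_\sigma e^{\lambda bH(\sigma)}$. By Jensen's inequality, replacing $\xi$ with $\chi$ changes $f_n(\lambda)$ by at most $\lambda^2(\xi(1)-\chi(1))/2$. The choice $\zeta=\zeta_q$ and inequality (3) now yield
$$\limsup_nf_n(\lambda)\le R(\lambda^2\xi),\qquad\lim_nf_n(1)=R(\xi).$$
By (1), (2) and Gaussian integration by parts,
$$R(\xi)=b^2\theta=\frac d{d\lambda}R(\lambda^2\xi)\Big|_{\lambda=1}.$$
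For $0<\lambda<1$ we have the elementary bounds
$$\frac{f_n(1)-f_n(\lambda)}{1-\lambda}\le\frac bn\,\mathbb E\max H\le f_n(1).$$
Letting $n\to\infty$ and then $\lambda\uparrow1$ shows that $n^{-1}\mathbb E\max H\to b\theta$. ■

## 5 Two Clusters of Equal Size

**Theorem 2** *Let $n$ be even, and let the entries be i.i.d. from a fixed atomless law with a finite sixth moment. The property that every labeling with two clusters of size $n/2$ is consistent has threshold $c_*n^2$.*

**Proof.** Encode such a labeling by $\sigma\in\{\pm1\}^n$ with $\sum_j\sigma_j=0$, and call these vectors balanced. Write $a_i$ for row $i$. This row belongs to $\mathcal F_1$ when $\varepsilon_i(\sigma)=\operatorname{sign}(a_i\cdot\sigma)$ equals $+1$. Since $-\sigma$ is also balanced, it suffices to check $d_{j1}>d_{j2}$ on the index set
$$I=\{(\sigma,j):\sigma\text{ balanced},\ \sigma_j=1\},\qquad L=\log|I|\asymp n.$$

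*Removing the denominators.* Put
$$B(\sigma,j)=\sum_ia_{ij}\varepsilon_i(\sigma),\qquad T_j=\sum_ia_{ij},\qquad\bar\varepsilon(\sigma)=\frac1m\sum_i\varepsilon_i(\sigma).$$
The signs $\varepsilon_i(\sigma)$ are symmetric, so Hoeffding's inequality gives $\max_\sigma|\bar\varepsilon|=O_P(\sqrt{n/m})$. In particular, w.h.p. no feature cluster is empty. Clearing denominators shows that $d_{j1}-d_{j2}$ has the sign of $B-T_j\bar\varepsilon$. Since $\mathbb E\sum_jT_j^2=mn$, the correction $T_j\bar\varepsilon$ is uniformly $O_P(n)=o_P(\sqrt{mn})$.

*Mean and covariance.* By exchangeability and balance, $\mathbb E[\sigma_ja_{1j}\varepsilon_1(\sigma)]$ does not depend on $j$. It therefore equals
$$\frac1n\mathbb E|a_1\cdot\sigma|=(1+o(1))\sqrt{\frac2{\pi n}}.$$
Next, take any sequence of index pairs along which $\sigma\cdot\sigma'/n$ converges. By the central limit theorem, $(a_1\cdot\sigma,a_1\cdot\sigma')/\sqrt n$ converges to a Gaussian pair independent of $(a_{1j},a_{1j'})$. Sheppard's arcsine formula and compactness give, uniformly,
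$$\operatorname{Cov}\big(a_{1j}\varepsilon_1(\sigma),a_{1j'}\varepsilon_1(\sigma')\big)=\mathbf 1\{j=j'\}\,\frac2\pi\arcsin\frac{\sigma\cdot\sigma'}n+o(1).$$
The sixth moment gives $\mathbb E\max_j|a_{1j}|^3=o(\sqrt n)$. Hence Lemma 1 applies to the centered summands of $-B$, with
$$G(\sigma,j)=\sqrt{2/(\pi n)}\,H_j(\sigma),$$
where the $H_j$ are independent copies of $H$.

*The Gaussian maximum.* By concentration, maximizing over $j$ adds only $O(\sqrt{\log n})$ to the expected maximum of $G$. Theorem 1 thus gives $\mathbb E\max_IG\le\sqrt{2n/\pi}\,(\sqrt{c_*}+o(1))$.

For the reverse bound, the law of $H_1$ is invariant under coordinate sign changes, so its unique maximizer is uniform on the cube. W.h.p. the maximizer satisfies $|\sum_j\sigma_j|\le n^{2/3}$. For each $\sigma$ satisfying this bound, fix a balanced $\tilde\sigma$ with $\tilde\sigma_1=1$ at Hamming distance $O(n^{2/3})$ from $\sigma$. The differences $H_1(\sigma)-H_1(\tilde\sigma)$ have variance $o(n)$, so their maximum is $o_P(n)$. Concentration now gives the matching lower bound on $\mathbb E\max_IG$.

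Combining these steps,
$$\min_I(B-T_j\bar\varepsilon)=\sqrt{\frac{2mn}\pi}\left((1+o(1))\frac{\sqrt m}n-\sqrt{c_*}+o_P(1)\right).$$
The theorem follows. ■

A union bound would replace $c_*$ by $\pi\log2\approx2.18$. Keeping only the linear term of the arcsine would give $2/\pi\approx0.64$.

## 6 Clusters of Unequal Sizes

In this section the entries are independent standard normal variables and $r$ is fixed.

**Theorem 3** *Let $r=2$ and $1\le s=s(n)=o(n)$. The property that every labeling with both clusters of size at least $s$ is consistent has threshold $\pi(1+1/s)\,n^2\log(n/s)$.*

**Theorem 4** *Let $r\ge3$ and $m/(n^2\log n)\to\alpha\in(0,\infty]$. If $\alpha>2^r\pi$, then w.h.p. every labeling is consistent. If $\alpha<2^{r-2}\pi$, then w.h.p. some labeling is not.*

In both theorems $m/n^2\to\infty$, which we assume from now on.

### 6.1 The Expected Margin

Fix a labeling with cluster sizes $n_k$, designate a largest cluster, and call $e=n-\max_kn_k$ the *excess*. Consider one row $(a_1,\dots,a_n)$. Its cluster averages $Z_k\sim N(0,1/n_k)$ are independent. Let $E_k$ be the event that $Z_k$ is the largest, and let $p_k=\mathbb P(E_k)$. For $j\in\mathcal S_k$ and $\ell\ne k$, put
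$$Y=\frac{\mathbf 1_{E_k}}{p_k}-\frac{\mathbf 1_{E_\ell}}{p_\ell},\qquad\mu=\mathbb E[a_jY],\qquad v=\mathbb E[a_j^2Y^2].$$

**Lemma 4**

*(a) We have $p_k\ge2^{1-r}$ and $\mathbb E[a_j\mathbf 1_{E_k}]\ge0\ge\mathbb E[a_j\mathbf 1_{E_\ell}]$.*

*(b) Always $\mu\ge c\sqrt e/n$. If $k$ is not the designated cluster, then $\mu\ge c/\sqrt e$.*

*(c) Let $k$ be the designated cluster and $\gamma=2^{1-r}/p_\ell\le1$. Uniformly as $e/n\to0$,*
$$\mu\sim\frac{\sqrt{2/\pi}}n\Big(\sum_{t\ne k}\sqrt{n_t}+\gamma\sqrt{n_\ell}\Big),\qquad v\sim2^{r-1}(1+\gamma).$$

**Proof.** Let $\Phi$ be the standard normal distribution function. Then $p_k=\mathbb E\prod_{t\ne k}\Phi(\sqrt{n_t}Z_k)\ge2^{1-r}$ by the association inequality. Put
$$w_{k\ell}=\int\phi_{1/n_k}(x)\,\phi_{1/n_\ell}(x)\prod_{t\ne k,\ell}\Phi(\sqrt{n_t}\,x)\,dx .$$
Since $\mathbb E[a_j\mid Z_1,\dots,Z_r]=Z_k$, integration by parts gives
$$\mathbb E[a_j\mathbf 1_{E_k}]=\frac1{n_k}\sum_{t\ne k}w_{kt},\qquad\mathbb E[a_j\mathbf 1_{E_\ell}]=-\frac{w_{k\ell}}{n_k}.$$
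This proves (a).

Restricting the integral to $x>0$ gives $w_{kt}\ge c\sqrt{\min(n_k,n_t)}$. If $k$ is designated, choose $t\ne k$ with $n_t\ge e/r$. Otherwise $n_k\le e$, and we take $t$ to be the designated cluster. This proves (b).

In (c), $\sqrt{n_t}Z_k\to0$ in probability for each $t\ne k$. Hence $p_k\to2^{1-r}$ and $w_{kt}\sim2^{2-r}\sqrt{n_t/(2\pi)}$, which gives the formula for $\mu$. Replacing $Z_k$ by $0$ changes the largest average's index with probability $o(1)$ and makes that index independent of $a_j$. Thus $v=1/p_k+1/p_\ell+o(1)$. ■

### 6.2 Above the Threshold

By Hoeffding's inequality and a union bound, w.h.p.
$$|\mathcal F_k|=(1+O(n^{-1/4}))\,mp_k\quad\text{for all labelings and all }k.\tag{4}$$
On this event, $m(d_{jk}-d_{j\ell})$ is a sum over the rows of terms
$$U=a_j\Big(\lambda\frac{\mathbf 1_{E_k}}{p_k}-\lambda'\frac{\mathbf 1_{E_\ell}}{p_\ell}\Big),$$
where $(\lambda,\lambda')$ lies in a fixed square of side $O(n^{-1/4})$ around $(1,1)$. The sum is linear in $(\lambda,\lambda')$, so it suffices to prove positivity at the four corners.

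At each corner, Lemma 4(a) gives $\mathbb EU\sim\mu$, $\mathbb EU^2\sim v$ and $|U|\le C|a_j|$. For $0\le x\le1$,
$$\log\mathbb E\exp(-xU)\le-x\,\mathbb EU+\frac{x^2}2\,\mathbb EU^2+Cx^3 .$$
Consequently, the probability that (4) holds and a given triple $(\mathcal S,j,\ell)$ violates consistency is at most $4\exp(-cm\mu^2)$. In case (c) of Lemma 4, the choice $x=\mu/v$ improves this to
$$4\exp\Big(-(1-o(1))\frac{m\mu^2}{2v}\Big).$$

Fix a small $\delta>0$. We distinguish three cases.

1. *$e\le\delta n$ and $j$ is in the designated cluster.* Up to a factor that tends to $1$ as $\delta\to0$, the exponent is $me/(\pi n^2)$ for $r=2$. For $r\ge3$ it is at least $m(e+1)/(2^r\pi n^2)$ up to such a factor, because $(\sum_{t\ne k}\sqrt{n_t})^2\ge e+1$.
2. *$e\le\delta n$ and $j$ is in another cluster.* The exponent is at least $cm/e\ge c\delta^{-2}me/n^2$. For small $\delta$, this exceeds the bounds in case 1.
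3. *$e>\delta n$.* The exponent is at least $c\delta m/n\gg n$, and there are only $\exp(O(n))$ triples. This case is negligible.

There are at most $r^2n\binom ne r^e$ triples with excess $e$.

For Theorem 3, put $\Lambda=(1+1/s)\log(n/s)\to\infty$. When $e\ge s$, the number of triples is at most $\exp(e(\Lambda+O(1)))$. If $m\ge(1+\epsilon)\pi n^2\Lambda$, the exponents in cases 1 and 2 are at least $(1+\epsilon/2)e\Lambda$ for small $\delta$. The union bound over all $e\ge s$ therefore tends to zero.

For Theorem 4, the number of triples is at most $\exp((e+1)(\log n+O(1)))$. The same argument applies when $\alpha>2^r\pi$.

### 6.3 Below the Threshold

Let $1\le s=o(n)$. Passing to subsequences, we may assume that $s$ is fixed or tends to infinity. Make $\mathcal S_3,\dots,\mathcal S_r$ fixed singletons. Among the other samples, choose disjoint sets $J,U_1,\dots,U_s$ with
$$|J|=\lfloor n/3\rfloor,\qquad|U_t|=Q=\lfloor n/(3s)\rfloor.$$
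For $u\in U_1\times\dots\times U_s$, let $\mathcal S_2=\{u_1,\dots,u_s\}$, and let $\mathcal S_1$ contain all remaining samples. Take $k=1$, $\ell=2$, and index by the pairs $(j,u)$ with $j\in J$. The logarithm of their number is $L\sim(s+1)\log(n/s)$.

Let $Y^\circ(u)$ be $Y(u)$ with $Z_1$ replaced by $0$ in the events $E_1,E_2$. These bounded variables differ with probability $o(1)$, and $Y^\circ$ does not depend on the entries in $J$. Hence, uniformly,
$$\operatorname{Cov}\big(a_jY(u),a_{j'}Y(u')\big)=\mathbf 1\{j=j'\}\,\mathbb E[Y^\circ(u)Y^\circ(u')]+o(1).$$
Let $G$ be Gaussian with the leading term as its covariance. Lemma 1 applies, since $L=O(n)$ and $\mathbb E\max_j|a_j|^3=O(\log^{3/2}n)$.

Let $x$ be the fraction of coordinates in which $u$ and $u'$ agree. Expanding in Hermite polynomials of $\sqrt s\,Z_2$, conditionally on the singletons, gives
$$\mathbb E[Y^\circ(u)Y^\circ(u')]=\sum_{p\ge0}\beta_px^p,\qquad\beta_p\ge0.$$
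Put $V=\sum_{p\ge1}\beta_p=\mathbb E\operatorname{Var}(Y^\circ\mid Z_3,\dots,Z_r)$. Then
$$\mathbb E\big(G(j,u)-G(j',u')\big)^2\ge2V\big(1-\mathbf 1\{j=j'\}\,x\big).$$
The Sudakov–Fernique inequality now gives, with independent standard normals $g_{jtu}$,
$$\mathbb E\max G\ge\sqrt{V/s}\;\mathbb E\max_{j\in J}\sum_{t=1}^s\max_{u\in U_t}g_{jtu}\ge(1-o(1))\sqrt{2VL}.\tag{5}$$

To check the last step when $s\to\infty$, use a single $j$ and the fact that each inner maximum has mean $(1+o(1))\sqrt{2\log Q}$. When $s$ is fixed, each inner maximum exceeds $\sqrt{2(1-\epsilon)(1+1/s)\log n}$ with probability at least $n^{-(1-\epsilon)/s}$ for large $n$. All $s$ of them do so with probability at least $n^{-1+\epsilon}$, so w.h.p. this happens for some $j\in J$.

A Chernoff bound shows that w.h.p. the sums $m^{-1}\sum_{i\in\mathcal F_k}a_{ij}$, for $k=1,2$, are $O(\mu+\sqrt{L/m})$ uniformly in $(j,u)$. By (4), replacing $|\mathcal F_k|$ with $mp_k$ therefore changes $d_{j1}-d_{j2}$ by $o(\mu+\sqrt{L/m})$. Lemma 1 and (5) yield
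$$\min_{j,u}(d_{j1}-d_{j2})\le(1+o(1))\mu-\big(\sqrt{2V}-o_P(1)\big)\sqrt{L/m}.\tag{6}$$

For $r=2$ we have $Y^\circ=-2\operatorname{sign}Z_2$, so $V=4$, and $\mu^2\sim8s/(\pi n^2)$. The right side of (6) is negative w.h.p. when $m\le(1-\epsilon)\pi(1+1/s)n^2\log(n/s)$. This completes the proof of Theorem 3.

For $r\ge3$, take $s=\lfloor\log n\rfloor$. Then $Z_2\to0$ in probability, $\gamma\to1$, and
$$Y^\circ+2^{r-1}\operatorname{sign}(Z_2)\,\mathbf 1\{Z_3,\dots,Z_r<0\}\to0\quad\text{in }L^2.$$
Thus $V\to2^r$, $\mu^2\sim8s/(\pi n^2)$ and $L\sim s\log n$. The right side of (6) is negative w.h.p. when $\alpha<2^{r-2}\pi$. This completes the proof of Theorem 4. ■

## 7 Concluding Remarks

The results have a direct consequence for the methods of [16] when their parameter of separation is zero, as it is in the reported runs of the iterative heuristic. Take Gaussian noise with $m\ge(2\pi+\epsilon)n^2\log n$ for $r=2$, or $m\ge(2^r\pi+\epsilon)n^2\log n$ for fixed $r\ge3$. Then w.h.p. every labeling extends to an optimal solution of the fractional 0–1 program, with no outliers. The alternating procedure returns whichever labeling it starts from. By [4], every labeling also has conically separated clusters. In this regime, none of these properties is evidence of structure.

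These statements are asymptotic and assume independent entries. They do not cover correlated genes or a positive parameter of separation. We also leave open the exact constants for $r\ge3$, and for two clusters in fixed unequal proportions.
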